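# Minimax Counterfactual Regression with Arbitrary Bases: A Forster–Warmuth Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forster–Warmuth (FW) learner attains minimax regression rates with any basis and almost no condition on the covariates. For counterfactual responses, Yang, Kuchibhotla and Tchetgen Tchetgen (2023) apply it to a pseudo-outcome, at the price of a product of nuisance *estimation* errors. We determine the price that must be paid when the bases and the covariate distribution are arbitrary. For outcomes missing at random and for unconfounded treatment effects, we prove an oracle inequality with leading constant one over any $M$ candidate regression functions. Its remainder is of order $n^{-1}(\log M+\sum_{k\le n}a_k^2b_k^2)$, where $a_k$ and $b_k$ are the errors of uniform *approximation* of the propensity score and the outcome regression by $k$ basis functions. Longitudinal data contribute one such sum per time point. Only positivity and a bounded conditional second moment are assumed, and a lower bound shows that the sum cannot be improved in this generality. We also reduce every counterfactual regression to sub-Gaussian estimation of its marginal functional. As a consequence, the oracle rate is attainable with proxies or shadow variables when the bridge functions are smooth enough, however ill-posed their equations are. This answers a question left open by those authors.

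*Keywords:* Counterfactual regression, Forster–Warmuth estimator, Minimax rate, Missing data, Proximal causal inference

## 1 Introduction

### 1.1 Nonparametric regression

A series estimator of $m^\star(x)=\mathbb E[Y\mid X=x]$ regresses $Y$ on the first $J$ members of a basis. The usual analysis of least squares requires a well-conditioned Gram matrix and a bound on the size of the basis functions. Yang, Kuchibhotla and Tchetgen Tchetgen (2023), henceforth YKT, removed both requirements by using the predictor of Forster and Warmuth (2002), which shrinks the fit at points of high leverage. If $\mathbb E[Y^2\mid X]\le\sigma^2$, its mean squared error is at most $2\sigma^2J/n$ plus the squared approximation error. When $J$ terms approximate $m^\star$ to accuracy $J^{-\gamma}$, this gives the minimax rate $n^{-2\gamma/(2\gamma+1)}$, which we call the *oracle rate*.

### 1.2 Counterfactual regression

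In counterfactual regression the response is missing for some units, or is a contrast of potential outcomes, as in the conditional average treatment effect (CATE). YKT replace it by an estimated influence function of the marginal functional $\mathbb E[m^\star(X)]$. Suppose that the propensity score and the outcome regression have approximation exponents $a$ and $b$, and are estimated at the corresponding regression rates. Their learner then attains the oracle rate when
$$
\frac{a}{2a+1}+\frac{b}{2b+1}\ \ge\ \frac{\gamma}{2\gamma+1}. \tag{1}
$$

YKT point to three unresolved matters. Higher-order methods improve on (1), but restrict the covariate distribution. Monotone and more general missingness patterns are not covered. Finally, in the proximal and shadow variable models, they ask whether any estimator can attain the oracle rate under severe ill-posedness.

We obtain the following minimax mean squared errors. Each upper bound holds for all bases, and each is matched by a lower bound for some bases.

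| Problem | Minimax rate, worst case over bases |
|---|---|
| Missing at random, or unconfounded CATE | $n^{-2\gamma/(2\gamma+1)}+n^{-2(a+b)}$ |
| Monotone missingness at $K$ time points | $n^{-2\gamma/(2\gamma+1)}+\sum_{s\le K}n^{-2(a_s+b_s)}$ |
| Proximal CATE, bridge exponents $a,b$, any operator | $n^{-2\gamma/(2\gamma+1)}+n^{-2\min(a,b)}$ |

In particular, (1) is replaced by the sharp condition $a+b\ge\gamma/(2\gamma+1)$. The rates follow from finite-sample oracle inequalities in which the class of target functions is arbitrary. The main one is Theorem 3, whose estimator needs no knowledge of the nuisance smoothness.

The closest earlier work falls into three groups.

- Foster and Syrgkanis (2023) allow general target classes, with remainders governed by nuisance estimation errors.
- Kennedy (2023), Kennedy et al. (2024), Fisher and Fisher (2023), Liu and Neykov (2026) and Hou and Li (2026) obtain smaller remainders for Hölder targets. They use local polynomials or splines, with conditions on the covariate distribution.
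- For marginal functionals, a bias equal to a product of approximation errors appears in Robins et al. (2008), Liu et al. (2017) and Newey and Robins (2018), under conditions on the basis and its Gram matrix.

To our knowledge, no earlier result gives a remainder of this last kind for a general target class, or for an arbitrary basis and covariate distribution.

### 1.3 Organization and notation

Section 2 constructs the estimator. Section 3 treats missing outcomes and Section 4 the CATE. All proofs are in the supplement.

The data are $n\ge2$ independent copies of $O\sim P$, and $X$ is a function of $O$. We write $\mathbb P_n$ for the empirical mean and $\|\cdot\|_2$ for the $L_2(P)$ norm. Norms and expectations of fitted functions hold the training data fixed, except in expected risks. The truncation of $z$ to $[-c,c]$ is $[z]_c$, and $\Sigma^+$ is the pseudo-inverse. The confidence parameter $u$ is always at least one, and estimators may depend on it.

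A *basis* is any sequence $\phi_1,\phi_2,\dots$ of measurable real functions of a random element $L$. Put $\bar\phi_k=(\phi_1,\dots,\phi_k)^\top$ and
$$
E_k(f)=\inf_{v\in\mathbb R^k}\ \operatorname{ess\,sup}\,|f(L)-v^\top\bar\phi_k(L)| .
$$
A *dictionary* $\mathcal F$ is a set of $M$ functions of $X$ with values in $[-1,1]$. It may be a net of a function class, or a library of estimators trained on other data. We scale the problem so that $|m^\star|\le1$, and write
$$
\mathcal E(\widehat m)=\|\widehat m-m^\star\|_2^2-\min_{f\in\mathcal F}\|f-m^\star\|_2^2 .
$$

## 2 The Forster–Warmuth Cascade Estimator

### 2.1 From weighted means to regression

The difference between the risks of two candidates $g$ and $f$ depends on $m^\star$ only through $\psi(g-f)$, where $\psi(\varphi)=\mathbb E[\varphi(X)m^\star(X)]$. We shall construct a separate estimator $T(\varphi)$ for each such comparison. With $\mathcal G=\{(f+f')/2:f,f'\in\mathcal F\}$, define
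$$
\widehat m\in\arg\min_{g\in\mathcal G}\ \max_{f\in\mathcal F}\Big\{\mathbb P_n\big[g^2-f^2+\tfrac1{20}(g-f)^2\big]-2T(g-f)\Big\}. \tag{2}
$$

**Proposition 1.** *Suppose that $\delta\ge\sqrt{u/n}$ and that, for each function $\varphi$ of $X$ with $|\varphi|\le2$,*
$$
\Pr\big\{|T(\varphi)-\psi(\varphi)|>\delta\|\varphi\|_2+\delta^2\big\}\le e^{-u}. \tag{3}
$$
*Then $\mathcal E(\widehat m)\le500\,\delta^2$ with probability at least $1-3M^3e^{-u}$.*

This combines estimation by testing (Birgé, 2006) with the star and midpoint devices of Audibert (2007) and Mendelson (2019). A proof is in Section S.2. The difficulty lies in establishing (3), because $u$ must exceed $\log M$, which is typically a power of $n$.

### 2.2 Construction of the weights

Let $R$ be binary, let $\pi(L)=\Pr(R=1\mid L)$, and let $\eta\in(0,1]$ be a known lower bound for $\pi$. Take a basis with $\phi_1\equiv1$. Given a function $\varphi(L)$, we seek weights $\widehat\omega(L)$ such that $\mathbb E[R\widehat\omega\mu]\approx\mathbb E[\varphi\mu]$ for an unknown function $\mu(L)$. The ideal weight is $\varphi/\pi=\sum_{j\ge0}\varphi(1-\pi)^j$, and we construct one term of this series at a time.

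A *round* takes as input a function $\varphi$, numbers $r>0$ and $u$, and $2N$ observations $(L_i,R_i)$. Set $\epsilon=\eta^2/400$ and $c=\epsilon r\sqrt{N/u}$.

**(Step A)** Let $\varphi_c=\varphi\mathbf 1\{|\varphi|\le c\}$. Round $\varphi_c$ toward zero onto the grid $\{0\}\cup\{\pm c(1-\epsilon)^j:j\ge0\}$, and call the result $\varphi^\circ$. The level sets of $\varphi^\circ$ are the *strata*.

**(Step B)** For $N<t\le2N$ and a point $l$ with $\varphi^\circ(l)\neq0$, let $I$ be the set of $i<t$ for which $L_i$ is in the stratum of $l$. Put
$$
k=\lceil\epsilon(|I|+1)\rceil,\qquad \Sigma=\sum_{i\in I}\bar\phi_k(L_i)\bar\phi_k(L_i)^\top+\bar\phi_k(l)\bar\phi_k(l)^\top,
$$
$$
h_t(l)=\bar\phi_k(l)^\top\Sigma^+\bar\phi_k(l),\qquad \widehat\pi_t(l)=\bar\phi_k(l)^\top\Sigma^+\sum_{i\in I}\bar\phi_k(L_i)R_i .
$$
Where $\varphi^\circ=0$, the values of $h_t$ and $\widehat\pi_t$ play no role.

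**(Step C)** Return a weight $\omega$ and a remainder $\varphi'$:
$$
\omega=\frac1N\sum_{t=N+1}^{2N}\varphi^\circ(1-h_t),\qquad
\varphi'=\varphi_c-\varphi^\circ+\frac1N\sum_{t=N+1}^{2N}\big[\varphi^\circ(1-\widehat\pi_t)\big]_c .
$$

The *cascade* with input $(\varphi,r,u)$ and $n$ observations repeats this on disjoint subsamples. Let $\theta=1-\eta/3$, $N_j=\lfloor(1-\theta)\theta^jn/2\rfloor$ and $\varphi_0=\varphi$. For $j=0,1,\dots$, as long as $N_j\ge1$, run a round with input $(\varphi_j,\theta^jr,u+j+3)$ on $2N_j$ new observations. Call its output $(\omega_j,\varphi_{j+1})$. The cascade returns $\widehat\omega=\sum_j\omega_j$.

Here $\widehat\pi_t$ is the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and $1-h_t$ is the Forster–Warmuth factor. The forecaster is shrunk by that factor, so it targets $(1-h_t)\pi$. The identity
$$
\varphi=\pi\,\varphi(1-h_t)+\varphi\{1-(1-h_t)\pi\}
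$$
shows why this shrinkage causes no bias: weight at a point of high leverage is simply passed to the next round. The number of regressors is proportional to the size of the stratum, so $\widehat\pi_t$ need not be consistent.

**Theorem 1.** *Suppose that $\|\varphi\|_2\le r$ and that $\pi\ge\eta$ on $\{\varphi\ne0\}$. For every function $\mu$ with $|\mu|\le1$, with probability at least $1-e^{-u}$, we have $\|\widehat\omega\|_2\le3r/\eta$ and*
$$
\big|\mathbb E[R\widehat\omega\mu]-\mathbb E[\varphi\mu]\big|\le \frac{Cr}{\sqrt n}\Big\{u+\sum_{k=1}^nE_k(\pi)^2E_k(\mu)^2\Big\}^{1/2}.
$$
*The constant $C$ depends only on $\eta$. The essential suprema may be restricted to $\{\varphi\neq0\}$.*

The proof is in Section S.3. The weights do not use outcomes, and their $L_2$ bound allows them to be fed into another cascade. These two properties let us handle heavy tails and longitudinal data.

### 2.3 The role of the marginal functional

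YKT pass from the marginal functional to the regression through an influence function. The next result makes this passage for any estimator of the marginal functional.

For a function $w(X)\in[0,1]$ with positive mean, let $P_w$ have density $w(X)/\mathbb E[w(X)]$ with respect to $P$, and put $\psi_w=\mathbb E_{P_w}[m^\star(X)]$.

**(M)** There are estimators $\widehat\psi_{N,u}$ based on $N$ observations, a known $\sigma\ge1$, and a possibly unknown nonincreasing sequence $\beta_N\ge0$, such that for all $w,N,u$,
$$
P_w^N\big\{|\widehat\psi_{N,u}-\psi_w|>\sigma\sqrt{u/N}+\beta_N\big\}\le e^{-u}.
$$

**Theorem 2.** *(i) Under (M), a randomized learner of the form (2) satisfies, with probability at least $1-e^{-u}$ and a universal constant $C$,*
$$
\mathcal E(\widehat m)\le\frac Cn\Big\{\sigma^2\big(u+\log(nM)\big)+\sum_{N=1}^n\beta_N^2\Big\}.
$$
*(ii) Conversely, fix $0<p<1/2$ and $C_0\ge1$. Suppose that for all $n,u,\mathcal F$, some learner with values in the convex hull of $\mathcal F$ satisfies*
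$$
\mathcal E(\widehat m)\le C_0\{(u+\log M)/n+n^{-2p}\}
$$
*with probability at least $1-e^{-u}$ under every $P_w$. Then (M) holds with $\beta_N=O(N^{-p})$.*

Thus, for such learners, the remainder $n^{-2p}$ is attainable exactly when the marginal functional has a sub-Gaussian estimator with bias $N^{-p}$. See Section S.4 for the proof.

## 3 The Cascade for Missing Outcome

Consider dropout at $K$ time points, with indicators $1=R_0\ge R_1\ge\dots\ge R_K$. The history $L_s$ contains $L_{s-1}$ and is observed when $R_{s-1}=1$. The covariate $X$ is a function of $L_1$, and $Y$ is observed when $R_K=1$. Define
$$
\pi_s=\Pr(R_s=1\mid L_s,R_{s-1}=1),\qquad \mu_K=\mathbb E[Y\mid L_K,R_K=1],
$$
$$
\mu_s=\mathbb E[\mu_{s+1}\mid L_s,R_s=1]\quad(s<K),\qquad m^\star(X)=\mathbb E[\mu_1\mid X].
$$
If dropout is at random, then $m^\star(X)=\mathbb E[Y\mid X]$. The case $K=1$, $L_1=(X,Z)$ is the missing-at-random problem of YKT. Our only assumption is the following, in which the moment bound is normalized by rescaling $Y$.

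**(A)** Almost surely, $\pi_s\ge\eta$ for all $s$, and $\mathbb E[Y^2\mid L_K,R_K=1]\le1$.

Each time point has its own basis, with $\phi_1\equiv1$. Approximation errors at time $s$ refer to the units with $R_{s-1}=1$.

To define $T(\varphi)$, split the sample into $K+2$ parts of size $N=\lfloor n/(K+2)\rfloor$.

1. On the first part, compute $r_1^2=2\mathbb P_N\varphi^2+16u/N$. Put $r_{s+1}=3r_s/\eta$ and $\varphi^{(1)}=\varphi$.
2. For $s=1,\dots,K$, apply the cascade with input $(\varphi^{(s)},r_s,u)$ to the pairs $(L_s,R_s)$ in a new part. With its output $\widehat\omega_s$, put $\varphi^{(s+1)}=R_s\widehat\omega_s(L_s)$.
3. On the last part, let $T(\varphi)$ be the average of $\varphi^{(K+1)}Y$ truncated at $r_{K+1}\sqrt{N/u}$.

If $N=0$, put $T=0$. Let $\widehat m$ be given by (2), with $T$ computed at confidence parameter $u+\log\{3(K+4)M^3\}$.

**Theorem 3.** *Under (A), for all bases, all covariate distributions and every dictionary, with probability at least $1-e^{-u}$,*
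$$
\|\widehat m-m^\star\|_2^2\le\min_{f\in\mathcal F}\|f-m^\star\|_2^2+\frac Cn\Big\{u+\log M+\sum_{s=1}^K\sum_{k=1}^nE_k(\pi_s)^2E_k(\mu_s)^2\Big\}, \tag{4}
$$
*where $C$ depends only on $\eta$ and $K$.*

The proof is in Section S.5. Without the double sum, (4) is the usual aggregation bound for fully observed outcomes. The double sum is necessary even when there are only two candidates.

**Theorem 4.** *There are covariate spaces and bases with the following property. Let $n\ge4$, and let $a_{s,k},b_{s,k}\ge0$ be nonincreasing in $k$ with $a_{s,1}=b_{s,1}=1$. There is a dictionary $\{f,-f\}$ such that every estimator has*
$$
\|\widehat m-m^\star\|_2^2\ \ge\ \frac1{160Kn}\sum_{s=1}^K\sum_{k=4}^na_{s,k}^2b_{s,k}^2
$$
*with probability at least $2/5$ under some law. This law has dropout at random, satisfies (A) with $\eta=1/4$, and has $m^\star\in\{f,-f\}$, $E_k(\pi_s)\le a_{s,k}$ and $E_k(\mu_s)\le b_{s,k}$ for all $s,k$.*

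See Section S.7 for the proof. We now specialize to the full approximation sets used by YKT.

**(T)** The law of $X$ has density at most $\kappa$ with respect to a known probability measure $\nu$. For every $k$, the $L_2(\nu)$ distance from $m^\star$ to the span of the first $k$ members of a known basis in $L_2(\nu)$ is at most $Bk^{-\gamma}$.

**Corollary 1.** *Fix $\gamma,a_s,b_s>0$. Let $\mathcal P$ consist of the laws satisfying (A), (T), $E_k(\pi_s)\le Bk^{-a_s}$ and $E_k(\mu_s)\le Bk^{-b_s}$ for all $s,k$. Then*
$$
\inf_{\widehat m}\sup_{P\in\mathcal P}\mathbb E\|\widehat m-m^\star\|_2^2\ \lesssim\ n^{-2\gamma/(2\gamma+1)}+\sum_{s=1}^Kn^{-2(a_s+b_s)},
$$
*with a constant that does not depend on $\nu$ or the bases. If $\eta\le1/4$ and $B,\kappa\ge1$, the reverse inequality holds for a fixed choice of $\nu$ and bases.*

**Remark 3.1.** Only nuisance functions from the same time point are multiplied in (4). This is the sequential double robustness of Luedtke et al. (2017), with approximation errors in place of estimation errors. The proof also shows that $T(1)$ estimates $\mathbb E[m^\star(X)]$ with sub-Gaussian error $O(\sqrt{u/n})$ whenever $a_s+b_s>1/2$ for every $s$.

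## 4 Learning the CATE

### 4.1 CATE under unconfoundedness

For a treatment regime, let $R_s$ indicate that a unit has followed the regime through time $s$. Under consistency and sequential unconfoundedness, the function $m^\star$ of Section 3 is the conditional mean of the corresponding potential outcome (Robins, 1986). Let $\tau^\star$ be the difference between these functions for two regimes.

**Corollary 2.** *If (A) holds for both regimes, then Theorem 3 and the upper bound of Corollary 1 hold for the target $\tau^\star/2$, with the nuisance terms summed over the two regimes. For a binary treatment and $K=1$, the lower bounds also hold, up to constants.*

**Remark 4.1.** Let $K=1$ and $L_1=X\in[0,1]^d$. Suppose that the propensity score, the outcome regressions and the CATE lie in Hölder balls of orders $\alpha_\pi,\alpha_\mu,\alpha_\tau$. By Jackson's theorem, monomials ordered by degree give $E_k(f)\lesssim k^{-\alpha/d}$ on a Hölder ball of order $\alpha$. Such a ball also has uniform $\varepsilon$-nets with $\log M\lesssim\varepsilon^{-d/\alpha}$. Hence (4) gives
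$$
\mathbb E\|\widehat\tau-\tau^\star\|_2^2\lesssim n^{-2\alpha_\tau/(2\alpha_\tau+d)}+n^{-2(\alpha_\pi+\alpha_\mu)/d}
$$
for *every* law of $X$, with or without a density. This is the oracle rate when $\alpha_\pi+\alpha_\mu\ge d\alpha_\tau/(2\alpha_\tau+d)$, the threshold in the lower bounds of Kennedy et al. (2024) and Liu and Neykov (2026). Below that threshold, their estimators are faster than ours under their design conditions.

### 4.2 CATE under proximal causal inference

Let $O_h$ and $O_q$ be parts of the observation that both contain $X$, and let $R$ be binary. Suppose that there are bridge functions $h^\star(O_h)$ and $q^\star(O_q)$, not necessarily unique, with
$$
\mathbb E[R(Y-h^\star)\mid O_q]=0,\qquad\mathbb E[Rq^\star\mid O_h]=1,\qquad m^\star(X)=\mathbb E[h^\star\mid X]. \tag{5}
$$
In proximal causal inference, $R$ indicates a treatment arm, $O_h=(X,W)$ and $O_q=(X,Z)$. The CATE is then the difference between two functions of the form (5); see Cui et al. (2024). In the shadow variable model, $R$ indicates response, $O_h=(X,W)$ and $O_q=(X,R,RY)$.

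**Theorem 5.** *Assume (5), $|Y|\le1$, $|m^\star|\le1$ and $|h^\star|,|q^\star|\le B$. Suppose that $E_k(q^\star)\le Bk^{-a}$ and $E_k(h^\star)\le Bk^{-b}$ for all $k$, with respect to any two bases.*

*(i) If $0<p<1/2$ and $p\le\min(a,b)$, there is a learner such that, with probability at least $1-e^{-u}$,*
$$
\mathcal E(\widehat m)\le C\{(u+\log M)/n+n^{-2p}\},
$$
*where $C$ depends only on $B$ and $p$.*

*(ii) If (T) also holds, the minimax mean squared error is $O\big(n^{-2\gamma/(2\gamma+1)}+n^{-2\min(a,b)}\big)$.*

*(iii) Both bounds hold for half the proximal CATE when the bridge conditions hold in both arms. For $B\ge3$ and $\kappa\ge1$, there are a measure $\nu$ and bases for which the rate in (ii) is also a lower bound for that problem.*

The proof is in Sections S.6 and S.7. The upper bounds apply Theorem 2 to a version of the minimax marginal estimator of Kallus et al. (2021).

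**Remark 4.2.** Theorem 5 uses neither a measure of ill-posedness nor a source condition of the kind in Bennett et al. (2023). It therefore answers the question raised after Corollary 3 of YKT. Under severe ill-posedness the bridge functions may be estimable only at logarithmic rates, yet the oracle rate is attained whenever $\min(a,b)\ge\gamma/(2\gamma+1)$. The lower bound shows that, over arbitrary bases and operators, smoothness of one bridge function cannot compensate for roughness of the other.

## 5 Discussion

With arbitrary bases, missingness at random costs as much as estimating $\sum_{k\le n}E_k(\pi)^2E_k(\mu)^2$ additional parameters. The upper bound comes from fitting the propensity score afresh for each comparison of candidates, and from postponing high-leverage weight to later rounds.

The results have limits. Nuisance approximation is measured in the supremum norm. The lower bounds concern the least favorable bases, so particular bases may allow faster rates. The estimator in Theorem 3 takes time polynomial in $n$ and $M$, but a net of a nonparametric class is exponentially large. The constants are conservative and grow exponentially with $K$. Confidence bands and nonmonotone missingness are not treated, although Theorem 2 applies to the latter whenever $X$ is observed and a suitable marginal estimator is available.

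# Supplement

## S.1 Three inequalities

If $V_1,\dots,V_N$ are i.i.d., $|V_i|\le c$ and $0<\lambda\le1/c$, then with probability at least $1-2e^{-u}$,
$$
|\mathbb P_NV-\mathbb EV|\le\lambda\,\mathbb EV^2+\frac u{\lambda N}. \tag{E.1}
$$
This follows from Markov's inequality and the bound $e^x\le1+x+x^2$ for $x\le1$.

For $N<t\le2N$, let $\xi_t(o;O_1,\dots,O_{t-1})$ be symmetric in its last $t-1$ arguments. Define the forward and backward averages
$$
\overrightarrow{\mathsf A}\xi=\frac1N\sum_t\int\xi_t(o;O_1,\dots,O_{t-1})\,dP(o),\qquad
\overleftarrow{\mathsf A}\xi=\frac1N\sum_t\frac1t\sum_{i\le t}\xi_t\big(O_i;(O_j)_{j\le t,\,j\ne i}\big).
$$
The next lemma uses the forward and reverse martingale argument of Aden-Ali et al. (2023).

**Lemma 1.** *If $|\xi_t|\le c$ and $0<\lambda\le1/c$, then with probability at least $1-2e^{-u}$,*
$$
|\overrightarrow{\mathsf A}\xi-\overleftarrow{\mathsf A}\xi|\le\lambda\big(\overrightarrow{\mathsf A}\xi^2+\overleftarrow{\mathsf A}\xi^2\big)+\frac{2u}{\lambda N}.
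$$

*Proof.* Put $V_t=\lambda\xi_t(O_t;O_1,\dots,O_{t-1})$. Let $\mathcal S_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ observations. Conditioning $V_t$ or $V_t^2$ on $\mathcal S_t$ gives the corresponding leave-one-out average over $i\le t$. The fields $\mathcal S_t$ decrease, and $V_{t'}$ is $\mathcal S_t$-measurable for $t'>t$. Set
$$
S_1=\sum_t\big\{-V_t+\mathbb E[V_t-V_t^2\mid O_1,\dots,O_{t-1}]\big\},\qquad
S_2=\sum_t\big\{V_t-\mathbb E[V_t+V_t^2\mid\mathcal S_t]\big\}.
$$
Successive conditioning and $e^x\le1+x+x^2$ give $\mathbb Ee^{S_1}\le1$ and $\mathbb Ee^{S_2}\le1$. For $S_1$ one starts at $t=2N$, and for $S_2$ at $t=N+1$. By Cauchy–Schwarz and Markov's inequality, $\Pr(S_1+S_2>2u)\le e^{-u}$. This is one side of the claim, and replacing $\xi$ by $-\xi$ gives the other. ∎

**Lemma 2.** *Let $d$ range over $\{\pm c(1-\epsilon)^j:j\ge0\}$, where $0<\epsilon<1$. Let $N_d\ge0$ be integers with sum at most $n$, and let $\beta_j\ge0$ be nonincreasing. Then*
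$$
\sum_{d:N_d\geq1}|d|N_d\beta_{N_d}\le\frac2\epsilon\Big(\sum_dd^2N_d\Big)^{1/2}\Big(\sum_{j=1}^n\beta_j^2\Big)^{1/2}.
$$

*Proof.* The left side is at most $\sum_{j\le n}\beta_js_j$, where $s_j=\sum_{d:N_d\ge j}|d|$. Each $s_j$ is at most $2/\epsilon$ times its largest term, so $s_j^2\le4\epsilon^{-2}\sum_{d:N_d\ge j}d^2$. Sum over $j$ and apply Cauchy–Schwarz. ∎

## S.2 Proof of Proposition 1

Write $\mathcal R(f)=\|f-m^\star\|_2^2$, and let $\Delta(g,f)$ be the expression in braces in (2). The function inside $\mathbb P_n$ is at most $2.1|g-f|$ in absolute value. By (E.1) with $\lambda=1/200$, its empirical mean errs by at most $\frac1{40}\|g-f\|_2^2+200\delta^2$. By (3), $2T(g-f)$ errs by at most $\frac1{40}\|g-f\|_2^2+42\delta^2$. A union bound shows that, with probability at least $1-3M^3e^{-u}$, all pairs satisfy
$$
-242\delta^2\le\Delta(g,f)-\{\mathcal R(g)-\mathcal R(f)\}\le\tfrac1{10}\|g-f\|_2^2+242\delta^2. \tag{E.2}
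$$

Let $f_0$ minimize $\mathcal R$ over $\mathcal F$, and let $g_0$ minimize $\mathcal R(g)+\frac12\|g-f_0\|_2^2$ over $\mathcal G$. For $f\in\mathcal F$, the parallelogram law gives $\mathcal R((f+f_0)/2)\le\mathcal R(f)-\frac14\|f-f_0\|_2^2$. Comparing $g_0$ with this midpoint yields
$$
\mathcal R(g_0)-\mathcal R(f)\le-\tfrac12\|g_0-f_0\|_2^2-\tfrac18\|f-f_0\|_2^2\le-\tfrac1{10}\|g_0-f\|_2^2 .
$$
By (E.2), $\max_f\Delta(g_0,f)\le242\delta^2$. Hence $\Delta(\widehat m,f_0)\le242\delta^2$, and (E.2) gives $\mathcal E(\widehat m)\le484\delta^2$. ∎

## S.3 Proof of Theorem 1

In this section $C$ depends only on $\eta$. Put $\rho_k=E_k(\pi)E_k(\mu)$ and $\Lambda_n=\sum_{k\le n}\rho_k^2$. Both outputs of a round vanish wherever its input does. Moreover $|\omega|\le|\varphi|$, since $0\le h_t\le1$.

**Lemma 3.** *Under the assumptions of Theorem 1, one round satisfies, with probability at least $1-10e^{-u}$,*
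$$
\|\varphi'\|_2\le\theta r,\qquad\big|\mathbb E[\mu(R\omega+\varphi'-\varphi)]\big|\le Cr\sqrt{(u+\Lambda_N)/N}.
$$

*Proof.* Put $z_t=\varphi^\circ(1-\widehat\pi_t)$. The functions $h_t$ and $z_t$ are symmetric in the first $t-1$ observations.

*Leave-one-out identities.* Fix $t$. Let $D=\operatorname{diag}(\varphi^\circ(L_i))_{i\le t}$, and let $N_d$ count the $i\le t$ with $\varphi^\circ(L_i)=d$. Bold letters denote vectors of values at these $t$ units.

Define a block-diagonal matrix $H$ as follows. On stratum $d\ne0$ it is the orthogonal projection onto the span of the first $\lceil\epsilon N_d\rceil$ evaluated basis functions. On stratum zero it is the identity. Then $HD=DH$ and $H\mathbf 1=\mathbf 1$, and both matrices depend only on $L_1,\dots,L_t$.

Take unit $i$, in a nonzero stratum, as the evaluation point, and use the other $t-1$ units for training. The matrix $\Sigma$ in Step B is then the Gram matrix of the whole stratum. Therefore $h_t=H_{ii}$ and $\widehat\pi_t=(H\mathbf R)_i-H_{ii}R_i$. The leave-one-out values thus satisfy
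$$
z_t=\big(HD(\mathbf 1-\mathbf R)\big)_i+D_{ii}H_{ii}R_i, \tag{E.3}
$$
$$
R_i\varphi^\circ(1-h_t)+z_t-\varphi^\circ=\big(D(I-H)\mathbf R\big)_i . \tag{E.4}
$$

*Contraction.* For an array $0\le\zeta_t\le c^2$, Lemma 1 with $\lambda=\epsilon/c^2$ gives
$$
|\overrightarrow{\mathsf A}\zeta-\overleftarrow{\mathsf A}\zeta|\le\epsilon(\overrightarrow{\mathsf A}\zeta+\overleftarrow{\mathsf A}\zeta)+2\epsilon r^2 .
$$
Consequently, if one of the two averages is at most $yr^2$ with $y\le1$, the other is at most $(y+5\epsilon)r^2$.

We use this for the three arrays $(\varphi^\circ)^2$, $(\varphi^\circ)^2(1-R)$ and $[z_t]_c^2$, with total failure probability at most $6e^{-u}$. The first two have forward averages at most $r^2$ and $(1-\eta)r^2$. Hence
$$
\overleftarrow{\mathsf A}[(\varphi^\circ)^2]\le2r^2,\qquad\overleftarrow{\mathsf A}[(\varphi^\circ)^2(1-R)]\le(1-\eta+5\epsilon)r^2. \tag{E.5}
$$
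The trace of a projection is its rank, and $\sum_dd^2\le2c^2/\epsilon$ over the grid. It follows that
$$
\frac1t\sum_{i\le t}D_{ii}^2H_{ii}^2\le\frac1t\sum_dd^2\lceil\epsilon N_d\rceil\le\epsilon\,\mathbb P_t[(\varphi^\circ)^2]+2\epsilon r^2 .
$$
Since $H$ is a contraction, (E.3), (E.5) and Minkowski's inequality give
$$
(\overleftarrow{\mathsf A}z^2)^{1/2}\le r\big(\sqrt{1-\eta+5\epsilon}+2\sqrt\epsilon\big)\le xr,\qquad x=1-\tfrac25\eta+3\epsilon\in[\tfrac12,1]. \tag{E.6}
$$
The third array now gives $\overrightarrow{\mathsf A}[z]_c^2\le(x^2+5\epsilon)r^2\le(x+5\epsilon)^2r^2$. Also $|\varphi_c-\varphi^\circ|\le\epsilon|\varphi|$. By Jensen's inequality,
$$
\|\varphi'\|_2\le(x+6\epsilon)r\le(1-\eta/3)r .
$$

*Bias.* Consider the array
$$
\xi_t=\mu\{R\varphi^\circ(1-h_t)+[z_t]_c-\varphi^\circ\}.
$$
By Step C, $\overrightarrow{\mathsf A}\xi=\mathbb E[\mu(R\omega+\varphi'-\varphi_c)]$. Replacing $\varphi_c$ by $\varphi$ changes this by at most $r^2/c=\epsilon^{-1}r\sqrt{u/N}$.

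We have $|\xi_t|\le|\varphi^\circ|+|[z_t]_c|\le2c$. The bounds above therefore give $\overrightarrow{\mathsf A}\xi^2+\overleftarrow{\mathsf A}\xi^2\le10r^2$. By Lemma 1 with $\lambda=1/(2c)$, outside a further event of probability $2e^{-u}$,
$$
|\overrightarrow{\mathsf A}\xi-\overleftarrow{\mathsf A}\xi|\le5r^2/c+4uc/N\le Cr\sqrt{u/N}.
$$

It remains to bound $\overleftarrow{\mathsf A}\xi$. Since $|[z]_c-z|\le z^2/c$, (E.4) and (E.6) show that it is within $r^2/c$ of the average over $t$ of
$$
\frac1t\boldsymbol\mu^\top D(I-H)\boldsymbol\pi+\frac1t\boldsymbol\mu^\top D(I-H)(\mathbf R-\boldsymbol\pi). \tag{E.7}
$$

On stratum $d\neq0$, the projection $I-H$ annihilates the first $\lceil\epsilon N_d\rceil$ basis functions. We may therefore subtract approximants from both $\boldsymbol\mu$ and $\boldsymbol\pi$. Almost surely, the first term of (E.7) is then at most
$$
\frac1t\sum_{d:N_d\ge1}|d|N_d\,\rho_{\lceil\epsilon N_d\rceil}\le C\big\{\mathbb P_t[(\varphi^\circ)^2]\,\Lambda_N/N\big\}^{1/2}
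$$
in absolute value. Here we used Lemma 2 and $\sum_{j\le2N}\rho_{\lceil\epsilon j\rceil}^2\le2\Lambda_N/\epsilon$. By (E.5) and Jensen's inequality, the average over $t$ is at most $Cr\sqrt{\Lambda_N/N}$.

The average of the second term has the form $\sum_{i\le2N}v_i\{R_i-\pi(L_i)\}$, where $v$ depends only on $L_1,\dots,L_{2N}$. Its Euclidean norm satisfies
$$
\|v\|\le\frac1N\sum_t\frac{\|D\boldsymbol\mu\|}t\le\big\{\overleftarrow{\mathsf A}[(\varphi^\circ)^2]/N\big\}^{1/2}.
$$
Hoeffding's inequality, conditionally on the $L_i$, bounds the sum by $\|v\|\sqrt u$ outside an event of probability $2e^{-u}$. By (E.5), this is at most $r\sqrt{2u/N}$. ∎

*Proof of Theorem 1.* Apply Lemma 3 to each round, conditionally on the earlier subsamples. The total failure probability is at most $\sum_{j\ge0}10e^{-u-j-3}\le e^{-u}$. On the remaining event, induction gives $\|\varphi_j\|_2\le\theta^jr$. Hence $\|\widehat\omega\|_2\le r/(1-\theta)=3r/\eta$.

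Let $J$ be the first index with $N_J=0$. Then $\theta^J\le C/n$, and $N_j\ge(1-\theta)\theta^jn/4$ for $j<J$. Telescoping gives
$$
\big|\mathbb E[\mu(R\widehat\omega-\varphi)]\big|\le\theta^Jr+Cr\sum_{j<J}\theta^{j/2}\sqrt{\frac{u+j+3+\Lambda_n}n}\le Cr\sqrt{\frac{u+\Lambda_n}n}.\qquad∎
$$

## S.4 Proof of Theorem 2

*One estimator for all confidence levels.* We intersect confidence intervals, as in Devroye et al. (2016). Truncate the estimators to $[-1,1]$. For $v=1,\dots,N$, let $I_v$ be the closed interval with center $\widehat\psi_{N,v}$ and radius $2\sigma\sqrt{v/N}$. Take the least $v$ for which $I_v\cap\dots\cap I_N$ is nonempty, and let $\widetilde\psi_N$ be the midpoint of that intersection.

For $x\ge0$, put $v=\lfloor x+N\beta_N^2/\sigma^2\rfloor+1$. If $v\le N$, all of $I_v,\dots,I_N$ contain $\psi_w$ with probability at least $1-2e^{-x}$, and then $|\widetilde\psi_N-\psi_w|\le4\sigma\sqrt{v/N}$. If $v>N$, this inequality always holds, because $\widetilde\psi_N\in I_N$.

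Consequently the variable $Q=N(|\widetilde\psi_N-\psi_w|-4\beta_N)_+^2/(16\sigma^2)$ satisfies $\Pr(Q>x+1)\le2e^{-x}$. Thus
$$
|\widetilde\psi_N-\psi_w|\le4\beta_N+4\sigma\sqrt{Q/N},\qquad\mathbb Ee^{Q/2}\le e^2. \tag{E.8}
$$

*Proof of (i).* Fix $\varphi$ with $|\varphi|\le2$, and let
$$
\mathcal D=\{0\}\cup\{\pm2^{1-j}:0\le j\le1+\lceil\log_2n\rceil\}.
$$
Using independent randomization, round each $\varphi(X_i)$ to an adjacent point $D_i\in\mathcal D$ so that $\mathbb E[D_i\mid O_i]=\varphi(X_i)$. Then $D_i^2\le4\varphi(X_i)^2+1/n$.

Given $D_1,\dots,D_n$, the groups $\{O_i:D_i=d\}$ are independent samples, of sizes $N_d$, from the laws $P_{w_d}$ with $w_d(x)=\Pr(D_1=d\mid X_1=x)$. Write $\psi_d$ for $\psi_{w_d}$, and let $\widetilde\psi_d$ be the estimator above computed on group $d$. Omitting empty groups, define $T(\varphi)=n^{-1}\sum_ddN_d\widetilde\psi_d$. Then
$$
T(\varphi)-\psi(\varphi)=\Big\{\frac1n\sum_iD_i\psi_{D_i}-\psi(\varphi)\Big\}+\frac1n\sum_ddN_d(\widetilde\psi_d-\psi_d).
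$$

The first term is a centered average of i.i.d. variables bounded by 2, with second moment at most $4\|\varphi\|_2^2+1/n$. By (E.1), with probability at least $1-4e^{-u}$, it is at most $C(\|\varphi\|_2\sqrt{u/n}+u/n)$ in absolute value, and also
$$
V:=\frac1n\sum_iD_i^2\le C(\|\varphi\|_2^2+u/n).
$$
By conditional independence and (E.8), $\sum_dQ_d\le2u+4|\mathcal D|$ with probability at least $1-e^{-u}$. Lemma 2 with $\epsilon=1/2$ and Cauchy–Schwarz bound the second term by
$$
C\sqrt{V/n}\,\Big\{\Big(\sum_{N\le n}\beta_N^2\Big)^{1/2}+\sigma\Big(\sum_dQ_d\Big)^{1/2}\Big\}.
$$
After replacing $u$ by $u+2$, we obtain (3) with $\delta^2=Cn^{-1}\{\sigma^2(u+\log n)+\sum_{N\le n}\beta_N^2\}$. Apply Proposition 1 at confidence parameter $u+\log(3M^3)$.

*Proof of (ii).* With $N$ observations, use the dictionary of constants $\{j/N:|j|\le N\}$. The learner returns a constant, and under $P_w$,
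$$
(\widehat m-\psi_w)^2\le N^{-2}+\mathcal E(\widehat m).
$$
Since $N^{-1}\log(2N+1)=O(N^{-2p})$, this gives (M) with $\sigma^2=C_0$. ∎

## S.5 Proof of Theorem 3 and the upper bounds in Corollaries 1 and 2

*Theorem 3.* The claim is trivial if $N=0$. Otherwise, give $L_s$ a dummy value when $R_{s-1}=0$. Then $\varphi^{(s)}$ is a function of $L_s$ that vanishes at the dummy value. Let $\Lambda$ be the double sum in (4), and consider $T$ at confidence parameter $u$.

By (E.1) with $\lambda=1/8$, with probability at least $1-2e^{-u}$,
$$
\|\varphi\|_2^2\le r_1^2\le3\|\varphi\|_2^2+32u/N .
$$
Apply Theorem 1 at each time point, conditionally on the earlier parts of the sample. Outside a further event of probability $Ke^{-u}$, for every $s$,
$$
\|\varphi^{(s+1)}\|_2\le r_{s+1},\qquad\big|\mathbb E[R_s\widehat\omega_s\mu_s]-\mathbb E[\varphi^{(s)}\mu_s]\big|\le Cr_s\sqrt{(u+\Lambda)/N}.
$$
With $\mu_{K+1}=Y$, the definition of $\mu_s$ gives $\mathbb E[R_s\widehat\omega_s\mu_s]=\mathbb E[\varphi^{(s+1)}\mu_{s+1}]$. Also $\mathbb E[\varphi^{(1)}\mu_1]=\psi(\varphi)$. Hence $V=\varphi^{(K+1)}Y$ satisfies
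$$
|\mathbb EV-\psi(\varphi)|\le Cr_1\sqrt{(u+\Lambda)/N}.
$$
By (A), $\mathbb EV^2\le r_{K+1}^2$. Truncation at $c=r_{K+1}\sqrt{N/u}$ therefore changes the mean by at most $r_{K+1}^2/c$. Inequality (E.1) with $\lambda=1/c$ gives $|T(\varphi)-\mathbb EV|\le3r_{K+1}\sqrt{u/N}$, outside an event of probability $2e^{-u}$.

The total failure probability is at most $(K+4)e^{-u}$. Raising the confidence parameter by $\log(K+4)$ thus yields (3) with $\delta^2=C(u+\Lambda)/n$. Proposition 1, at parameter $u+\log(3M^3)$, completes the proof. ∎

*Corollary 1.* The functions allowed by (T) have an $\varepsilon$-net in $L_2(\nu)$ with $\log M\le C(B,\gamma)\varepsilon^{-1/\gamma}$ for $\varepsilon\le1$ (Lorentz, 1966). To see this, orthogonalize the basis. The component with indices in $(2^j,2^{j+1}]$ lies in a ball of radius $B2^{-j\gamma}$ and dimension at most $2^j$. For $j<J$, cover that ball to accuracy $B2^{-J\gamma+j-J}$. Cover the first coordinate to accuracy $B2^{-J\gamma}$. The total error is at most $3B2^{-J\gamma}$, and the log-cardinality is $O(2^J)$. At the cost of doubling the error, the net can be taken inside the class, and hence bounded by one.

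Apply Theorem 3 with $\varepsilon=n^{-\gamma/(2\gamma+1)}$ and $u=1+\log n$. The approximation term is at most $\kappa\varepsilon^2$, and the loss is always at most 4. Finally,
$$
\frac1n\sum_{k\le n}k^{-2(a_s+b_s)}\lesssim n^{-2(a_s+b_s)}+\frac{\log n}n.\qquad∎
$$

*Corollary 2.* Take half the difference between the statistics $T(\varphi)$ for the two regimes. After adjusting constants, it satisfies (3) for $\tau^\star/2$, and the two preceding arguments apply. ∎

## S.6 Proof of the upper bounds in Theorem 5

We verify (M). The equations (5) hold under every $P_w$, because $w(X)$ is a function of both $O_h$ and $O_q$. The bounds on essential suprema are inherited by absolute continuity. It therefore suffices to work under $P$.

Given $N$ observations, let $\Pi_k$ be the projection in $\mathbb R^N$ onto the first $k$ basis functions of $O_h$, evaluated on the sample. Put
$$
\mathcal H=\big\{h\in[-B,B]^N:\ \|(I-\Pi_k)h\|\le B\sqrt Nk^{-p}\text{ for all }k\le N\big\}.
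$$
Define $\mathcal Q$ in the same way from $O_q$. Almost surely, these compact sets contain the vectors of values of $h^\star$ and $q^\star$, respectively. Let $\widehat h\in\mathcal H$ minimize $\max_{q\in\mathcal Q}|\sum_iq_iR_i(Y_i-h_i)|$, and put $\widehat\psi=N^{-1}\sum_i\widehat h_i$. Then
$$
\widehat\psi=\mathbb P_N[q^\star RY]+\frac1N\sum_i\widehat h_i(1-R_iq_i^\star)-\frac1N\sum_iq_i^\star R_i(Y_i-\widehat h_i).
$$
By (5), $\mathbb E[q^\star RY]=\mathbb E[q^\star Rh^\star]=\mathbb E[m^\star(X)]$, so Hoeffding's inequality controls the first term. By the choice of $\widehat h$, the other two are bounded in absolute value by
$$
\sup_{h\in\mathcal H}\frac1N\Big|\sum_ih_i(1-R_iq_i^\star)\Big|\quad\text{and}\quad\sup_{q\in\mathcal Q}\frac1N\Big|\sum_iq_iR_i(Y_i-h_i^\star)\Big| .
$$

Condition on all values of $O_h$. Then $\mathcal H$ is fixed, and the variables $e_i=1-R_iq_i^\star$ are independent, centered and bounded by $B+1$. With $J=\lfloor\log_2N\rfloor$, decompose $h$ using $\Pi_1$ and the projections
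$$
\Delta_j=\Pi_{2^{j+1}}-\Pi_{2^j}\quad(0\le j<J),\qquad\Delta_J=I-\Pi_{2^J}.
$$
Each $\Delta_j$ has rank at most $2^{j+1}$, so $\mathbb E\|\Delta_je\|\le(B+1)2^{(j+1)/2}$. Also $\|\Delta_jh\|\le B\sqrt N2^{-jp}$. The conditional mean of the first supremum is thus at most
$$
\frac{B(B+1)}{\sqrt N}\Big(1+\sqrt2\sum_{j=0}^J2^{j(1/2-p)}\Big)\le CN^{-p}.
$$
Changing one $e_i$ changes the supremum by at most $2B(B+1)/N$. By McDiarmid's inequality, it exceeds its mean by more than $C\sqrt{u/N}$ with probability at most $e^{-u}$. The second supremum is treated identically, conditioning on the values of $O_q$.

Thus (M) holds with $\sigma=C$ and $\beta_N=CN^{-p}$, and Theorem 2 gives (i). For (ii), take $p=\min\{a,b,\gamma/(2\gamma+1)\}$ and use the net of Section S.5. For the CATE, half the difference between the two marginal estimators satisfies (M). ∎

## S.7 Proofs of the lower bounds

Let $X$ be uniform on $[0,1]$, let $\nu$ be its law, and use the Haar basis in (T). Each further covariate or proxy takes values in $\mathbb R^{\mathbb N}$. Its basis consists of $\phi_1\equiv1$ and, for $k\ge2$, its $k$th coordinate. In Section 3 we take $L_s=(X,Z_1,\dots,Z_s)$, with the basis of $Z_s$ at time $s$.

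We hide a binary variable in a linear form with unknown coefficients. A related obstruction, for linear models with unknown covariance, appears in Verzelen and Gassiat (2018).

For $\ell\ge1$, *block $\ell$* consists of the coordinates in $(2^\ell,2^{\ell+1}]$. Fix vectors $v_\ell\in\mathbb R^{2^\ell-1}$. The *code of $U\in\{\pm1\}$ in block $\ell$* is the sequence equal to $(G,\,U-v_\ell^\top G)$ on that block and zero elsewhere. Here $G$ is an independent standard Gaussian vector. Note that $U$ is a linear combination of the coordinates in block $\ell$. The code for $\ell=0$ is the zero sequence.

**Lemma 4.** *Let $(\widetilde O,U)$ have one of two laws, indexed by $\chi=\pm1$, under which $\widetilde O$ contains $X$ and has the same distribution. We observe $\widetilde O$ and the code of $U$ in block $\ell(X)$, where $\ell(\cdot)$ is a fixed bounded function. Suppose that the target is $\chi f$ for all choices of $(v_\ell)$. Suppose also that, with probability at least $0.95$, each block $\ell\ge1$ is used by fewer than $2^\ell$ units. Then every estimator has $L_2$ error at least $\|f\|_2$ with probability at least $2/5$, for some $\chi$ and $(v_\ell)$.*

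*Proof.* Give the $v_\ell$ independent $N(0,t^2I)$ priors. Condition on all $(\widetilde O_i,U_i,G_i)$, and suppose that the stated event holds. The Gaussian vectors of the units in block $\ell$ form a matrix $\mathbf G$ of full row rank, almost surely. The last coordinates of their codes have law $N(\mathbf U,t^2\mathbf G\mathbf G^\top)$. Its total variation distance from $N(0,t^2\mathbf G\mathbf G^\top)$ tends to zero as $t\to\infty$.

By dominated convergence, each of the two mixture laws of the sample is within $0.05+o(1)$ of the law obtained by coding $0$ in place of $U$. That law does not depend on $\chi$. For large $t$, the two mixtures are therefore at distance less than $0.2$, so the two error probabilities of any test sum to more than $0.8$. Apply this to the test that selects the nearer of $f$ and $-f$. ∎

*Proof of Theorem 4.* Choose $s$ to maximize $\sum_{k=4}^na_{s,k}^2b_{s,k}^2$. For $1\le\ell\le\lfloor\log_2n\rfloor$, let $\ell(X)=\ell$ on an interval of length $2^\ell/(20n)$, with these intervals disjoint. Let $\ell(X)=0$ elsewhere. Put
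$$
\alpha_\ell=\tfrac12a_{s,2^{\ell+1}},\qquad\beta_\ell=b_{s,2^{\ell+1}},\qquad\alpha_0=\beta_0=0,\qquad f(X)=\alpha_{\ell(X)}\beta_{\ell(X)}.
$$
Given $X$ with $\ell(X)=\ell$, let $U\in\{\pm1\}$ have mean $\alpha_\ell$, and let $Z_s$ be its code. Given $(X,U)$, draw $R_s$ and $Y\in\{\pm1\}$ independently of each other and of the code, with
$$
\pi_s=\tfrac12(1-\alpha_\ell U)\ge\tfrac14,\qquad\mu_s=\chi\beta_\ell U .
$$
Then $m^\star=\chi f$. Moreover $\Pr(R_s=1,Y=y\mid X)=(1-\alpha_\ell^2)/4$, so the law of $\widetilde O=(X,R_s,R_sY)$ does not depend on $\chi$.

The first $k$ basis functions reproduce $U\mathbf 1\{\ell(X)=\ell\}$ whenever $\ell\ge1$ and $2^{\ell+1}\le k$. The other blocks contribute terms with disjoint supports and amplitudes at most $a_{s,k}$ and $b_{s,k}$. Hence $E_k(\pi_s)\le a_{s,k}$ and $E_k(\mu_s)\le b_{s,k}$.

At times $s'\ne s$ there is no dropout. Let the second coordinate of $Z_{s'}$ be $f(X)$ for $s'<s$ and $Y$ for $s'>s$, and let the other coordinates vanish. Then $E_1(\mu_{s'})\le1$, and all other approximation errors at time $s'$ are zero. These variables reveal nothing beyond $\widetilde O$.

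The probability that some block $\ell$ is used by at least $2^\ell$ units is at most $\sum_{\ell\ge1}(e/20)^{2^\ell}<0.05$. Lemma 4 applies, and by monotonicity
$$
\|f\|_2^2=\sum_{\ell=1}^{\lfloor\log_2n\rfloor}\frac{2^{\ell+1}}{160n}\,a_{s,2^{\ell+1}}^2b_{s,2^{\ell+1}}^2\ \ge\ \frac1{160n}\sum_{k=4}^na_{s,k}^2b_{s,k}^2 .
$$
The choice of $s$ gives the claim. ∎

*Lower bounds in Corollaries 1 and 2.* For each $s$, repeat the construction with $a_{s,k}=k^{-a_s}$ and $b_{s,k}=k^{-b_s}$. This time, assign all units to the single block with $n<2^\ell\le2n$. The function $f$ is then a constant of size at least $\frac12(4n)^{-a_s-b_s}$, so (T) holds. Lemma 4 gives the term $n^{-2(a_s+b_s)}$.

For the oracle term, let all $\pi_s=1/2$, and let the second coordinate of each $Z_s$ be $Y\in\{\pm1\}$, with the other coordinates zero. The nuisance conditions then hold for every $m^\star$. Take a power of two $J\asymp n^{1/(2\gamma+1)}$, and let $m^\star=\pm\frac12J^{-\gamma}$ on each of the $J$ dyadic intervals. These functions satisfy (T). Changing one sign gives a Kullback–Leibler divergence of order $nJ^{-2\gamma-1}=O(1)$. Each sign is therefore misclassified with probability bounded away from zero, and Assouad's lemma gives a risk of order $J^{-2\gamma}$.

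For the CATE with $K=1$, use the same constructions with $A=R_1$, $Y^1=Y$ and $Y^0=0$. ∎

*Lower bound in Theorem 5.* Let $A$ be Bernoulli$(1/2)$, and let $Y^0=0$ and $h_0^\star=0$. A binary proxy is stored in the second coordinate of its sequence. In the first two constructions, $X$ is independent of everything else, all units use the block with $n<2^\ell\le2n$, and $(Y^1,W)\perp(A,Z)\mid U$. We exhibit bridge functions with
$$
\mathbb E[h_1^\star\mid U]=\mathbb E[Y^1\mid U],\qquad\mathbb E[\mathbf 1\{A=j\}q_j^\star\mid U]=1\quad(j=0,1).
$$
These equations imply (5) in both arms.

*Rough treatment bridge.* Let $\delta=\frac12(4n)^{-a}$ and $\mathbb E[U\mid A]=\delta(1-A)$, and let $Z$ be the code of $U$. For $y,w\in\{\pm1\}$, put
$$
\Pr(Y^1=y,W=w\mid U)=\tfrac14\big(1+\tfrac12\chi Uy+\tfrac12Uw\big).
$$
The bridge functions are
$$
h_1^\star=\chi W,\qquad q_1^\star=2+\delta U,\qquad q_0^\star=1+\frac{1-\delta U}{1-\delta^2}.
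$$
All are bounded by 3, and $E_k(h_1^\star)=0$ for $k\ge2$. Also $E_k(q_j^\star)\le2\delta$ for all $k$, and $E_k(q_j^\star)=0$ for $k\ge4n$. The approximation conditions therefore hold. The law of $(X,A,W,Y)$ does not depend on $\chi$, while the CATE is $\chi\delta/4$. Lemma 4 gives the term $n^{-2a}$.

*Rough outcome bridge.* Let $\delta=\frac12(4n)^{-b}$. Let $Z$ be a uniform sign independent of $A$, and let
$$
\mathbb E[U\mid A,Z]=\tfrac12Z+\tfrac12\chi(1-A).
$$
Let $W$ be the code of $U$, and let $Y^1\in\{\pm1\}$ have conditional mean $\delta U$. The bridge functions are
$$
h_1^\star=\delta U,\qquad q_1^\star=2+\chi Z,\qquad q_0^\star=2-\chi Z.
$$
They satisfy the boundedness and approximation conditions as before. The law of $(X,A,Z,Y)$ does not depend on $\chi$, and the CATE is again $\chi\delta/4$. Lemma 4 gives the term $n^{-2b}$.

*Oracle term.* Let $A$ be independent of $(X,Y^1)$, and take $W=Y^1\in\{\pm1\}$, $Z=0$, $h_1^\star=W$ and $q_0^\star=q_1^\star=2$. The Assouad argument above gives the term $n^{-2\gamma/(2\gamma+1)}$. ∎
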